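\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Logarithmic Stepsize Barrier for Bounded Iterates in\\ Independently Initialized Distributed Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DGD+LOCAL is a distributed gradient method for matrix factorization. On exactly low-rank data it is known to reach consensus and a global minimizer with a fixed stepsize, conditioned on its iterates remaining in a prescribed bounded set. We ask how likely boundedness is when the $J$ nodes initialize independently from bounded, sign-symmetric distributions. Fix a bound on the variables of each node and a sufficiently small stepsize $\mu$. For symmetric lazy weights, we prove that the bound holds forever with probability at most $5\exp(-Je^{-C/\mu})$ in two settings. The first is any connected network, with rank-one data in blocks of comparable norm and an initialization in which the local factor dominates the shared one. The second is any rank, with well-conditioned blocks, a nondegenerate initialization, and $\mu$ small relative to the spectral gap. In these settings boundedness requires $\mu=O(1/\log J)$, even for noiseless data. This order is attained: for an all-ones row on the complete graph, we find a sharp threshold $c_\star/\log J$, with $c_\star$ in closed form. Below it, the method converges to a global minimizer with probability tending to one, without conditioning. For vanishing stepsizes above it, the assembled estimate stays near zero while local factors grow to order $\mu^{-1/2}$.
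\end{abstract}

\section{Introduction}

Many factored matrix optimization problems have only two kinds of critical points, global minimizers and strict saddles. Such a landscape explains the success of randomly initialized gradient descent once the iterates are known to be bounded. Boundedness is a separate matter, because the product $UV^\T$ does not change when one factor is scaled up and the other is scaled down. For centralized matrix factorization the matter is settled. Gradient flow conserves $V^\T V-U^\T U$~\cite{du}, and this leads to almost sure convergence of gradient descent to a global minimizer from any bounded set of initial points, with a small enough fixed stepsize~\cite{josz}.

In the distributed problem, the data $Y=[Y_1\ \cdots\ Y_J]$ are spread over a network of $J$ nodes, whose goal is to minimize
\begin{equation}\label{eq:central}
\sum_{j=1}^J\|UV_j^\T-Y_j\|_F^2 .
\end{equation}
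Zhu, Li, Yang, Tang, and Wakin~\cite{zhu18,zhu19} proposed DGD+LOCAL, a form of distributed gradient descent~\cite{nedic} in which node $j$ keeps its own copy $U^j$ of $U$ and a private factor $V_j$. They showed that the favorable landscape survives distribution. Their main result~\cite[Theorem 9]{zhu18} assumes that the rank of $Y$ is at most the width of the factors. It gives almost sure convergence to a global minimizer with exact consensus, conditioned on the iterates and their limit points staying in a ball of radius $\rho$. The stepsize $\mu$ is fixed and must satisfy, among other things, $\mu\rho^2<1/413$. The conditioning event is assumed to have positive probability.

Read literally, that theorem needs $\mu=O(1/J)$ when the blocks $Y_j$ have unit norm, since the ball must contain the variables of all nodes at a minimizer. Its proof, however, truncates each local loss separately, so what it uses is a bound on the variables of each node. One may therefore hope for a stronger theorem, in which neither this bound nor the stepsize depends on $J$, and the bound holds with high probability.

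In this paper we show how much of this hope can be realized when the nodes initialize independently and symmetrically. Our results are as follows.
\begin{itemize}
\item \emph{No network allows a stepsize independent of $J$.} Consider rank-one data with blocks of comparable norm, and an initialization in which $V_j$ dominates $U^j$. For any fixed bound per node and all small $\mu$, the bound is respected with probability at most $3\exp(-Je^{-C/\mu})$. The constant is the same for all connected networks with symmetric lazy weights (Theorem~\ref{thm:all}).
\item \emph{Good connectivity and wide factors do not help.} When $\mu$ is small relative to the spectral gap, a bound of the same form holds for any rank and width, given well-conditioned blocks and a nondegenerate initialization (Theorem~\ref{thm:gap}).
\item \emph{The resulting order $1/\log J$ is sharp.} For $Y=[1\ \cdots\ 1]$ on the complete graph, there is a phase transition at $\mu=c_\star/\log J$ (Theorem~\ref{thm:sharp}). On this instance the stepsize of~\cite{zhu18} can be raised from order $1/J$ to order $1/\log J$ and the conditioning removed, and we find the exact constant at which this stops being possible.
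\end{itemize}

These results come from a race between two effects. The nodes must choose between the solutions $(U,V)$ and $(-U,-V)$. Their initial collective preference has size $J^{-1/2}$, and amplifying it takes on the order of $(\log J)/\mu$ iterations. Meanwhile, disagreement destroys the conservation law and increases $\sum_j(\|V_j\|_F^2-\|U^j\|_F^2)$. A bounded trajectory can afford widespread disagreement for only about $1/\mu^2$ iterations. The identity that drives this increase is the one used in~\cite[Proposition 3]{zhu18} to prove exact consensus at critical points.

We are not aware of an earlier estimate for the probability of boundedness in DGD+LOCAL. The landscape analysis of~\cite{zhu18} was extended to matrix recovery in~\cite{li}. Maros and Scutari~\cite{maros} proved convergence of a decentralized gradient method for matrix sensing from small random initialization; here the scale of the initialization stays fixed as $J$ grows. Hong, Zeng, Zhang, and Sun~\cite{hong} showed by examples that decentralized methods can diverge when local gradients are not globally Lipschitz, and Josz and Li~\cite{joszli} studied spurious minima at infinity, which an analysis of critical points cannot detect. The work closest to our mechanism is that of Badie-Modiri et al.~\cite{badie}. They observed that averaging shrinks independently initialized neural networks by a factor such as $J^{-1/2}$, and measured the resulting training plateaus. We prove that, for DGD+LOCAL, the corresponding delay can cost the iterates their boundedness.

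Our negative results concern boundedness. They do not assert that the method can never converge after leaving the bounded set, and they do not cover nodes that share a random seed.

Section~\ref{sec:general} develops three general properties of bounded trajectories. Section~\ref{sec:main} states the main results and derives the lower bounds from these properties.

\section{General Analysis of Bounded Trajectories}\label{sec:general}

Let $J\ge2$, $Y_j\in\R^{n\times m_j}$, $U^j\in\R^{n\times r}$, and $V_j\in\R^{m_j\times r}$. With $\eta:=2\mu$, the DGD+LOCAL iterations are
\begin{equation}\label{eq:alg}
\begin{aligned}
U^j(k+1)&=\sum_{i=1}^J w_{ji}U^i(k)-\eta\,\big(U^j(k)V_j(k)^\T-Y_j\big)V_j(k),\\
V_j(k+1)&=V_j(k)-\eta\,\big(U^j(k)V_j(k)^\T-Y_j\big)^\T U^j(k).
\end{aligned}
\end{equation}
Throughout, a \emph{network} is a symmetric nonnegative matrix $W=(w_{ji})$ with unit row sums, a connected graph, and
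\[
\omega:=\max_j(1-w_{jj})\le\tfrac12 .
\]
This includes all weights allowed in~\cite[Theorem 9]{zhu18}. The Laplacian $L:=I-W$ satisfies $0\preceq L\preceq2\omega I\preceq I$. Its smallest nonzero eigenvalue is the spectral gap $\gamma$.

We write $z_j=(U^j,V_j)$, $z=(z_1,\dots,z_J)$, $\bar U=J^{-1}\sum_jU^j$, and $\Delta x(k)=x(k+1)-x(k)$. From now on $U=(U^1,\dots,U^J)$, and $L$ acts on the node index. Unmarked norms are Euclidean or Frobenius norms. We normalize the data so that $\|Y_j\|\le1$. For $\rho\ge1$ define
\[
\cB_\rho:=\{z:\ \|z_j\|\le\rho\text{ for all }j\},\qquad
\cE_\rho:=\{z(k)\in\cB_\rho\text{ for all }k\ge0\}.
\]
The set $\cB_\rho$ contains the ball of radius $\rho$ used in~\cite{zhu18}. In this section, $C$ denotes a constant that depends only on $\rho$ and may change from line to line.

\subsection{Relation to Gradient Descent}

Let $f_j(z_j)=\frac12\|U^jV_j^\T-Y_j\|^2$ and $F=\sum_jf_j$, and put
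\[
D:=\langle U,LU\rangle=\frac12\sum_{i,j}w_{ji}\|U^j-U^i\|^2,\qquad G:=F+\frac{D}{2\eta}.
\]
As observed in~\cite{zhu18}, the iteration~\eqref{eq:alg} is gradient descent on a penalized objective; in our normalization, $\Delta z=-\eta\nabla G(z)$. We write $D(k)$, $G(k)$, and $\nabla F(k)$ for values at $z(k)$.

\begin{prop}\label{prop:descent}
Suppose $\eta\rho^2\le1/6$ and $\cE_\rho$ holds. Then $G(k)$ is nonincreasing, and for every $T\ge0$,
\[
\sum_{k\ge T}\|\Delta z(k)\|^2\le4\eta\,G(T).
\]
\end{prop}

\begin{proof}
The Hessian quadratic form of $f_j$ in the direction $(A,B)$ is
\[
\|AV_j^\T+U^jB^\T\|^2+2\langle U^jV_j^\T-Y_j,AB^\T\rangle.
\]
For $\|z_j\|\le\rho$, its absolute value is at most $3\rho^2(\|A\|^2+\|B\|^2)$. Hence $\nabla G$ has Lipschitz constant at most $3\rho^2+1/\eta\le3/(2\eta)$ on the convex set $\cB_\rho$. This gives $G(k+1)\le G(k)-\|\Delta z(k)\|^2/(4\eta)$. Sum over $k$ and use $G\ge0$.
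\end{proof}

\subsection{Imbalance Analysis}

Let $\Pi_j$ be the orthogonal projector onto the row space of $Y_j$. Define
\[
q_j:=\|U^j\|^2,\qquad h_j:=\|\Pi_jV_j\|^2-\|U^j\|^2 .
\]
We call $h_j$ the \emph{imbalance} of node $j$. The next result says that a bounded trajectory has a limited total budget for disagreement. It also says that, up to a small error, a node can lose imbalance only by exchange with its neighbors.

\begin{prop}\label{prop:budget}
Suppose $\eta\rho^2\le1/6$ and $\cE_\rho$ holds, and let $\Lambda:=1+\omega/\eta$. Then
\begin{equation}\label{eq:budget}
\sum_{k\ge0}\Big(D(k)+\frac{\eta}{\Lambda}\|\nabla F(k)\|^2\Big)\le CJ .
\end{equation}
Moreover, there are numbers $e_j\ge0$ with $\sum_je_j\le C\eta J$ such that, for all $j$ and all $S\le T$,
\begin{equation}\label{eq:flux}
h_j(T)\ge h_j(S)+\sum_{k=S}^{T-1}\big(Lq(k)\big)_j-e_j .
\end{equation}
\end{prop}

Proposition~\ref{prop:budget} is proved in Appendix~\ref{app:budget}.

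\subsection{Probabilistic Analysis}

\begin{defi}
A random initialization is \emph{uncoordinated} if $z_1(0),\dots,z_J(0)$ are independent and each $z_j(0)$ has the same law as $-z_j(0)$.
\end{defi}

From such an initialization, a bounded trajectory is unlikely to break the sign symmetry quickly.

\begin{prop}\label{prop:conc}
Suppose the initialization is uncoordinated and supported in $\cB_\rho$. Let $\phi$ be an odd $1$-Lipschitz map from $\R^{n\times r}$ to a Euclidean space, and let $\mathcal S$ be a nonempty subset of $\{0,\dots,K\}$. Let $N_K$ be the largest number of nodes within graph distance $K$ of any one node, and set $M=\min\{e^{C\eta K},N_K\}$. Then for every $t>0$,
\[
\PP\bigg(\cE_\rho\ \text{ and }\ \frac1{|\mathcal S|}\sum_{k\in\mathcal S}\Big\|\frac1J\sum_j\phi(U^j(k))\Big\|^2\ge t^2\bigg)\le2\exp\Big(-\frac{t^2J}{32\rho^2M^2}\Big).
\]
\end{prop}

Proposition~\ref{prop:conc} is proved in Appendix~\ref{app:conc}.

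\section{Stepsize Limits for Distributed Matrix Factorization}\label{sec:main}

\subsection{Lower Bound for Arbitrary Networks}

Proposition~\ref{prop:conc} alone is not enough for a lower bound. On a poorly connected network, different regions might choose different signs and then merge slowly, with little disagreement at any one time. Our first theorem rules this out.

\begin{thm}\label{thm:all}
Fix $\rho\ge1$, $\sigma\in(0,1]$, and a probability law $\nu$ on $(0,\infty)$. There are $\mu_0,C>0$, depending only on $(\rho,\sigma,\nu)$, with the following property. Suppose that
\begin{enumerate}
\item $r=\operatorname{rank}(Y)=1$ and $\sigma\le\|Y_j\|\le1$ for every $j$, and
\item the initialization is uncoordinated and supported in $\cB_\rho$, and every $h_j(0)$ has law $\nu$.
\end{enumerate}
Then for every network on $J$ nodes and every $\mu\in(0,\mu_0]$,
\[
\PP(\cE_\rho)\le3\exp\big(-Je^{-C(1+\omega/\mu)}\big).
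\]
\end{thm}

For scalar blocks, an example of such an initialization takes $U^j(0)$ uniform on $[-\frac12,\frac12]$ and $V_j(0)$ uniform on $[-2,-1]\cup[1,2]$, all independent, with $\rho\ge3$. For blocks of equal size, another example takes $U^j(0)=0$ and $V_j(0)$ uniform in the unit ball.

To prove the theorem, write $Y_j=\sigma_jpy_j^\T$, where $p$ and $y_j$ are unit vectors and $\sigma_j\in[\sigma,1]$. Set
\[
a_j=p^\T U^j,\qquad b_j=y_j^\T V_j,\qquad U^j_\perp=U^j-a_jp,\qquad\theta=\frac{\sigma}{4\rho}.
\]
We need three facts about a single local loss.

\begin{lem}\label{lem:local}
There is a constant $C=C(\rho,\sigma)$ such that, whenever $\|z_j\|\le\rho$:
\begin{enumerate}
\item[(i)] if $|a_j|\ge\theta$, then $f_j\le C\|\nabla f_j\|^2$;
\item[(ii)] if $|a_j|\le2\theta$, then $h_j\le C\|\nabla f_j\|$;
\item[(iii)] if $\theta/4\le|a_j|\le2\theta$, then $1\le C\big(\|\nabla_Vf_j\|+\|U^j_\perp\|\,\|V_j\|\big)$.
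\end{enumerate}
\end{lem}

Lemma~\ref{lem:local} is proved in Appendix~\ref{app:local}.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Until the last paragraph of the proof, $C$ depends only on $(\rho,\sigma)$. We choose small positive numbers $\delta,\beta,\varepsilon,\mu_0$ in this order, with $\mu_0\le1/(12\rho^2)$. Given $\delta$, take $\beta$ with $\nu((0,\beta))\le\delta$. By Hoeffding's inequality, outside an event of probability at most $e^{-2\delta^2J}$, at most $2\delta J$ nodes have $h_j(0)<\beta$. Assume that this holds and that $\cE_\rho$ holds.

\emph{Step 1: quiet times.} Let $K_0=\lceil\Lambda/\eta\rceil$. Call a time $T\ge K_0$ \emph{quiet} if the term with index $T$ in~\eqref{eq:budget} is at most $\varepsilon J/T$. Comparison with the harmonic series shows that there are infinitely many quiet times, and that the first is no later than the deterministic time
\[
K:=\lceil K_0e^{C/\varepsilon}\rceil .
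\]
At a quiet time,
\begin{equation}\label{eq:quiet}
D(T)\le\varepsilon J/T\le\varepsilon\eta J,\qquad\|\nabla F(T)\|^2\le\varepsilon J .
\end{equation}

\emph{Step 2: at a quiet time, most nodes have chosen a sign.} Let $T$ be quiet. Put $\chi_j=1$ if $|a_j(T)|\le\theta$ and $\chi_j=0$ if $|a_j(T)|\ge2\theta$, with linear interpolation in between. Then $\langle\chi,L\chi\rangle\le D(T)/\theta^2$. Also $\langle q(k),Lq(k)\rangle\le4\rho^2D(k)$. The Cauchy--Schwarz inequality, with~\eqref{eq:budget} and~\eqref{eq:quiet}, gives
\[
\sum_{k<T}|\langle\chi,Lq(k)\rangle|\le C\sqrt{D(T)}\,\Big(T\sum_{k<T}D(k)\Big)^{1/2}\le C\sqrt\varepsilon\,J .
\]
By Lemma~\ref{lem:local}(ii), $\sum_j\chi_jh_j(T)\le C\sqrt J\,\|\nabla F(T)\|\le C\sqrt\varepsilon J$. Multiplying~\eqref{eq:flux} with $S=0$ by $\chi_j$ and summing, we obtain
\[
\sum_j\chi_jh_j(0)\le C(\sqrt\varepsilon+\eta)J .
\]
Choose $\varepsilon\le\delta$ and $\mu_0$ so that the right side is at most $\delta\beta J$. All $h_j(0)$ are positive, and at most $2\delta J$ of them are below $\beta$. Therefore
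\begin{equation}\label{eq:few}
\#\{j:|a_j(T)|<\theta\}\le3\delta J .
\end{equation}
Use $f_j\le C$ at these nodes and Lemma~\ref{lem:local}(i) at the others. Together with~\eqref{eq:quiet}, this gives
\begin{equation}\label{eq:low}
G(T)\le C\delta J .
\end{equation}

\emph{Step 3: after a quiet time, few signs can change.} We bound the changes by the remaining energy, in the spirit of the argument of Bronsard and Kohn~\cite{bk} for slowly moving phase boundaries. Let $\varphi$ be the odd continuous function that is $0$ on $[0,\theta/2]$, linear on $[\theta/2,\theta]$, and $1$ on $[\theta,\infty)$. Put $\Phi(k)=\sum_j\varphi(a_j(k))$.

If $|a_j|\notin[\theta/4,2\theta]$, then $\varphi(a_j)$ changes in the next step only if $|\Delta a_j|\ge\theta/4$. Otherwise Lemma~\ref{lem:local}(iii) applies, with $\nabla_Vf_j=-\Delta V_j/\eta$. In both cases,
\begin{equation}\label{eq:dphi}
|\Delta\varphi(a_j)|\le C|\Delta a_j|\Big(|\Delta a_j|+\frac{\|\Delta V_j\|}{\eta}+\|U^j_\perp\|\,\|V_j\|\Big).
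\end{equation}
To control the last term, note that $U_\perp(k+1)=(I-H_k)U_\perp(k)$, where $H_k=L+\eta\operatorname{diag}(\|V_j(k)\|^2)$. Since $0\preceq H_k\preceq\frac76I$, this step lowers $\|U_\perp\|^2$ by at least $\frac56\langle U_\perp,H_kU_\perp\rangle$. Hence
\[
\eta\sum_{k\ge0}\sum_j\|U^j_\perp(k)\|^2\|V_j(k)\|^2\le CJ.
\]
Now sum~\eqref{eq:dphi}, and use Proposition~\ref{prop:descent}, the Cauchy--Schwarz inequality, and~\eqref{eq:low}:
\[
\sum_{k\ge T}|\Delta\Phi(k)|\le C\,G(T)+C\sqrt{J\,G(T)}\le C\sqrt\delta\,J .
\]
Fix $\delta\le1/12$ so that the right side is at most $J/4$.

\emph{Step 4: a majority exists by time $K$.} By~\eqref{eq:budget}, $D(k)\to0$. The network is connected, so $\max_{i,j}|a_i(k)-a_j(k)|\to0$. At a sufficiently late quiet time $T'$, it follows from~\eqref{eq:few} that all $a_j(T')$ have the same sign and that $|\Phi(T')|\ge3J/4$. Step 3, applied at the first quiet time, then gives $|\Phi(K)|\ge J/2$.

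Apply Proposition~\ref{prop:conc} with $\phi(U^j)=\frac\theta2\varphi(p^\T U^j)$, $\mathcal S=\{K\}$, and $t=\theta/4$. Since $\eta K\le3\Lambda e^{C/\varepsilon}$, we obtain
\[
\PP(\cE_\rho)\le e^{-2\delta^2J}+2\exp(-Je^{-C'\Lambda}),
\]
where $C'$ and $\delta$ depend only on $(\rho,\sigma,\nu)$. Enlarging $C'$ completes the proof.
\end{proof}

\begin{remark}
On a grid of fixed dimension $d$, the restriction is polynomial. In the proof above, $K\le C/\mu^2$ and $N_K\le(2K+1)^d$. Using $M\le N_K$ in Proposition~\ref{prop:conc} gives $\PP(\cE_\rho)\le3\exp(-cJ\mu^{4d})$, with $c=c(\rho,\sigma,\nu,d)>0$. We do not claim that this exponent is optimal.
\end{remark}

\subsection{Lower Bound for Arbitrary Rank}

When the stepsize is small relative to the spectral gap, the restrictions on the rank and on the initial imbalance can be dropped.

\begin{thm}\label{thm:gap}
Fix $\rho\ge1$ and $\sigma,\beta>0$. There are $c,C>0$, depending only on $(\rho,\sigma,\beta)$, with the following property. Let $n$, $r$, and the $m_j$ be arbitrary, and suppose that
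\begin{enumerate}
\item $\|Y_j\|\le1$ and every nonzero singular value of $Y_j$ is at least $\sigma$, for every $j$, and
\item the initialization is uncoordinated and supported in $\cB_\rho$, and $\mathbb E\|Y_jV_j(0)\|^2\ge\beta$ for every $j$.
\end{enumerate}
Then for every network with spectral gap $\gamma$ and every $\mu\in(0,c\gamma]$,
\[
\PP(\cE_\rho)\le5\exp\big(-Je^{-C(1+\omega/\mu)}\big).
\]
\end{thm}

\begin{proof}
Here $C$ depends only on $\rho$. Let $\varepsilon\in(0,1/e)$ be small, and put
\[
k_1=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil,\qquad N=\lceil\Lambda/(\varepsilon\eta)\rceil,\qquad\mathcal S=\{k_1,\dots,k_1+N-1\}.
\]
Choose $c$ so that $\eta k_1\le\varepsilon$ and $\eta\rho^2\le1/6$. In particular $\eta\le\varepsilon\gamma$. We claim that, for $\varepsilon$ small enough, $\cE_\rho$ cannot hold together with all three of the conditions
\begin{equation}\label{eq:three}
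\sum_j\|Y_jV_j(0)\|^2\ge\frac{\beta J}2,\qquad\|\bar U(k_1)\|<\varepsilon,\qquad\frac1N\sum_{k\in\mathcal S}\|\bar U(k)\|^2<\varepsilon^2 .
\end{equation}

Suppose that it does. The distance from $U(k)$ to the consensus subspace is at most $\big((1-\gamma)^k\rho+C\eta/\gamma\big)\sqrt J$. Hence
\begin{equation}\label{eq:smallU}
\|U(k)\|^2\le J\|\bar U(k)\|^2+C\varepsilon^2J\qquad(k\ge k_1).
\end{equation}
Each $V_j$ moves by at most $C\eta k_1\le C\varepsilon$ up to time $k_1$, and $\|\Pi_jV_j\|\ge\|Y_jV_j\|$. Thus $\sum_jh_j(k_1)\ge(\beta/2-C\varepsilon)J$. When~\eqref{eq:flux} is summed over $j$, the Laplacian terms cancel, so
\[
\sum_j\|Y_jV_j(k)\|^2\ge\sigma^2\sum_jh_j(k)\ge\sigma^2(\beta/2-C\varepsilon)J\qquad(k\ge k_1).
\]
On the other hand, $Y_jV_j=U^jV_j^\T V_j-\nabla_Uf_j$, so the left side is at most $2\rho^4\|U(k)\|^2+2\|\nabla F(k)\|^2$. By~\eqref{eq:budget}, \eqref{eq:three}, and~\eqref{eq:smallU}, the average of this quantity over $\mathcal S$ is at most $C\varepsilon J$. This is a contradiction when $\varepsilon=\varepsilon(\rho,\sigma,\beta)$ is small, which proves the claim.

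By Hoeffding's inequality, the first condition in~\eqref{eq:three} fails with probability at most $\exp(-\beta^2J/(2\rho^4))$. For the other two, apply Proposition~\ref{prop:conc} with $\phi$ the identity and $K=k_1+N$. Since $\eta K\le3\Lambda/\varepsilon$, the theorem follows.
\end{proof}

\begin{remark}
Under the assumptions of either theorem, suppose that $\PP(\cE_\rho)\ge e^{-\sqrt J}$. Then $C(1+\omega/\mu)\ge\frac12\log J-O(1)$. For large $J$, even this small probability of boundedness therefore forces
\[
\mu=O(\omega/\log J).
\]
\end{remark}

\subsection{A Sharp Threshold on the Complete Graph}

Let $n=r=m_j=1$ and $Y_j=1$, so that all nodes hold the same noiseless datum. Let $W=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\T/J$, with $\gamma\in(0,\frac12]$ fixed. Writing $u_j,v_j$ for the variables and $\bar u$ for the average of the $u_j$, the iteration becomes
\begin{equation}\label{eq:scalar}
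u_j\leftarrow(1-\gamma)u_j+\gamma\bar u+\eta(1-u_jv_j)v_j,\qquad v_j\leftarrow v_j+\eta(1-u_jv_j)u_j ,
\end{equation}
with all updates made simultaneously.

\begin{thm}\label{thm:sharp}
Suppose that the $2J$ initial values in~\eqref{eq:scalar} are independent. Let the $u_j(0)$ have one fixed bounded symmetric law, and let the $v_j(0)$ have another, with variance $s_0>0$. Define
\[
c_\star:=\frac\gamma2\bigg(\operatorname{arsinh}\frac2{s_0}-\frac{\sqrt{s_0^2+4}-s_0}{2}\bigg)>0 .
\]
Let $J\to\infty$ with positive stepsizes $\mu=\mu_J\to0$.
\begin{enumerate}
\item[(a)] If $\limsup\mu\log J<c_\star$, then there is a $\rho$ independent of $J$ such that, with probability tending to one, $\cE_\rho$ holds and the iterates converge geometrically, with exact consensus, to a global minimizer of~\eqref{eq:central}.
\item[(b)] If $\liminf\mu\log J>c_\star$, then for every $\kappa\in(0,2-\gamma)$ there are $c,\varepsilon>0$ such that, with probability tending to one, some time $T$ satisfies
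\[
c\le\frac{\mu^2T}{\log(1/\mu)}\le\frac1c,\qquad\max_j2\mu\,v_j(T)^2\ge\kappa,\qquad\max_{k\le T}\max_j|\bar u(k)v_j(k)|\le J^{-\varepsilon}.
\]
\end{enumerate}
\end{thm}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}.

\begin{remark}
In case (b), the loss~\eqref{eq:central} at $(\bar u,v_1,\dots,v_J)$ equals $(1+o(1))J$ up to time $T$, which is asymptotically its value at the origin. The iterates leave every set $\cB_\rho$ with $\mu\rho^2<1/413$, even if $\rho$ depends on $J$. The limit $2-\gamma$ is the value of $2\mu v_j^2$ at which the multiplier $1-\gamma-2\mu v_j^2$ of $u_j$ in~\eqref{eq:scalar} reaches $-1$. We do not analyze the dynamics beyond this point.
\end{remark}

\begin{remark}
The scalar initialization given after Theorem~\ref{thm:all} meets the assumptions of all three theorems, with $s_0=7/3$ and $c_\star\approx0.203\gamma$. Part (a) therefore shows that the term $C\omega/\mu$ in Theorems~\ref{thm:all} and~\ref{thm:gap} cannot be replaced by $o(1/\mu)$.
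\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Put $d_j=\sum_iw_{ji}\|U^j-U^i\|^2$. Then $\sum_jd_j=2D$ and $2\langle U^j,(LU)_j\rangle=(Lq)_j+d_j$. The identity $\langle U^j,\nabla_Uf_j\rangle=\langle V_j,\nabla_Vf_j\rangle$ from~\cite{zhu18} gives
\begin{equation}\label{eq:identity}
\Delta\big(\|V_j\|^2-\|U^j\|^2\big)=(Lq)_j+d_j+\|\Delta V_j\|^2-\|\Delta U^j\|^2 .
\end{equation}
We have $G(0)\le C\Lambda J$ and $\eta\Lambda\le1$. Summing~\eqref{eq:identity} over nodes and times and using Proposition~\ref{prop:descent}, we get
\[
2\sum_kD(k)\le2\rho^2J+4\eta G(0)\le CJ .
\]
Next, $\eta\nabla F=-\Delta z-(LU,0)$ and $\|LU\|^2\le2\omega D$. Therefore
\[
\eta\sum_k\|\nabla F(k)\|^2\le\frac2\eta\sum_k\|\Delta z(k)\|^2+\frac{4\omega}\eta\sum_kD(k)\le C\Lambda J .
\]
This proves~\eqref{eq:budget}.

In each step, $(I-\Pi_j)V_j$ is multiplied on the right by the contraction $I-\eta(U^j)^\T U^j$, so its norm does not increase. Hence~\eqref{eq:identity} implies~\eqref{eq:flux} with
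\[
e_j:=\sum_{k\ge0}\max\big\{\|\Delta U^j(k)\|^2-d_j(k),\,0\big\}.
\]
We split this sum at $k_0=\lceil1/\eta\rceil$. The Cauchy--Schwarz inequality gives $\|(LU)_j\|^2\le\omega d_j\le d_j/2$, so $\|\Delta U^j\|^2\le d_j+C\eta^2$. The times $k<k_0$ thus contribute at most $C\eta J$ to $\sum_je_j$. By~\eqref{eq:budget}, some $k\le k_0$ has $D(k)\le C\eta J$, and then $G(k_0)\le G(k)\le CJ$. By Proposition~\ref{prop:descent}, the times $k\ge k_0$ also contribute at most $C\eta J$.\qed

\section{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

Modify~\eqref{eq:alg} by projecting each $U^j$ and each $V_j$ separately onto the ball of radius $\rho$ after every step. The modified iteration is an odd map, and its trajectory agrees with the original one on $\cE_\rho$. For the modified trajectory, let
\[
X=|\mathcal S|^{-1/2}\Big(\frac1J\sum_j\phi(U^j(k))\Big)_{k\in\mathcal S}.
\]
This vector is an odd function of $z(0)$, so $\mathbb EX=0$. It suffices to bound $\PP(\|X\|\ge t)$, which we do by the method of bounded differences.

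Measure the distance between two trajectories by $\sum_j(\|U^j-\widetilde U^j\|+\|V_j-\widetilde V_j\|)$. The projections do not increase this distance. Neither does multiplication by $W$, whose columns sum to one. Each $\nabla f_j$ is $C$-Lipschitz on the product of the two balls. One step therefore multiplies the distance by at most $1+C\eta$.

Changing one $z_i(0)$ creates a distance of at most $4\rho$, and affects at most $N_K$ nodes by time $K$. So it changes $X$ by at most $b:=4\rho M/J$. By independence, the Doob martingale of $X$ has $J$ increments, each of norm at most $b$. For a Hilbert space martingale that starts at zero and has such increments, Pinelis~\cite[Theorem 3.5]{pinelis} proved that its final value has norm at least $t$ with probability at most $2\exp(-t^2/(2Jb^2))$. This is the stated bound.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We drop the node index except on $\sigma_j$. Let $\zeta=\|\nabla f\|\le C$ and $V_\perp=V-by$. The gradients are $\nabla_Uf=\|V\|^2U-\sigma_jbp$ and $\nabla_Vf=\|U\|^2V-\sigma_jay$. Hence each of
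\[
\big|a\|V\|^2-\sigma_jb\big|,\qquad\big|b\|U\|^2-\sigma_ja\big|,\qquad\|U_\perp\|\,\|V\|^2,\qquad\|V_\perp\|\,\|U\|^2
\]
is at most $\zeta$.

(i) Since $f\le C$, we may assume $\zeta\le\sigma\theta/2$. The second bound gives $|b|\ge\sigma\theta/(2\rho^2)$. The third and fourth then give $\|U_\perp\|+\|V_\perp\|\le C\zeta$, and the second gives $|ab-\sigma_j|\le C\zeta$. Thus $f\le C\zeta^2$.

(ii) Here $|ab|\le\sigma/2$, so the first bound gives $\sigma|b|/2\le\zeta+|a|\,\|V_\perp\|^2$. The fourth gives $a^2\|V_\perp\|^4\le\rho^3\zeta$. Hence $h\le b^2\le C\zeta$.

(iii) Again $|ab|\le\sigma/2$, and so
\[
\|\nabla_Vf\|\ge|a|(\sigma_j-|ab|)-|b|\,\|U_\perp\|^2\ge\sigma\theta/8-\rho\|U_\perp\|\,\|V\|.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Notation introduced in this appendix is local to it. We write $\av{\cdot}$ for an average over nodes, so $\bar u=\av u$ and $\bar v=\av v$. Let $A\ge1$ bound the absolute values of all initial values, and let $k_1=\lceil\eta^{-1/4}\rceil$. Constants do not depend on $J$, and $o(1)$ terms are uniform over the nodes and times under consideration.

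Define
\[
\lambda(s)=\frac{\sqrt{s^2+4}-s}2,\qquad s(\tau)=s_0e^{2\tau/\gamma}.
\]
The number $\lambda(s)$ is the positive eigenvalue of $\left[\begin{smallmatrix}-s&1\\1&0\end{smallmatrix}\right]$. It decreases with $s$, satisfies $\lambda^2+s\lambda=1$, and is at most $\min\{1,1/s\}$. The function $\operatorname{arsinh}(2/s)-\lambda(s)$ has derivative $-\lambda(s)/s$ and vanishes at infinity. Therefore
\begin{equation}\label{eq:cstar}
\int_0^\infty\lambda(s(\tau))\,d\tau=\frac\gamma2\int_{s_0}^\infty\frac{\lambda(s)}s\,ds=c_\star .
\end{equation}
We will see that $\av{v(k)^2}\approx s(\eta^2k)$ while the averages $(\bar u,\bar v)$ are small, and that these averages grow at the rate $\eta\lambda(\av{v^2})$. Their total amplification is thus about $e^{c_\star/\eta}$, which equals $\sqrt J$ when $\mu\log J=c_\star$.

\subsection{A Decoupled System}

Deleting the term $\gamma\bar u$ from~\eqref{eq:scalar} leaves the odd map
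\[
\Psi(u,v)=\big((1-\gamma)u+\eta(1-uv)v,\ v+\eta(1-uv)u\big).
\]
Let $\hat z_j=(\hat u_j,\hat v_j)$ be the orbit of $z_j(0)$ under $\Psi$. These orbits are independent, identically distributed, and symmetric. We write $\delta_j=(\delta u_j,\delta v_j)=z_j-\hat z_j$, so that $\delta_j(0)=0$ and
\begin{equation}\label{eq:delta}
\delta_j(k+1)=\Psi(z_j(k))-\Psi(\hat z_j(k))+(\gamma\bar u(k),0).
\end{equation}
Fix $\kappa'\in(0,2-\gamma)$, and let $T_j\le\infty$ be the first time at which $\eta\hat v_j^2>\kappa'$. Put $\psi(v)=\eta v/(\gamma+\eta v^2)$.

\begin{lem}\label{lem:free}
For small $\eta$ and $k\le k_1$, both $z_j(k)$ and $\hat z_j(k)$ have entries bounded by $2A$, and $\hat v_j(k)=v_j(0)+O(\eta^{3/4})$. Afterwards,
\begin{align*}
\hat u_j(k)&=\psi(\hat v_j(k))+O(\eta^{5/2})&&(k_1\le k\le T_j),\\
\Delta\hat v_j(k)&=\frac{\gamma\eta^2\,\hat v_j(k)}{(\gamma+\eta\hat v_j(k)^2)^2}+O(\eta^{7/2})&&(k_1\le k<T_j).
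\end{align*}
\end{lem}

\begin{proof}
In either system, while all entries are at most $2A$ in absolute value, their maximum grows by at most $C\eta$ per step and each $v$-entry moves by at most $C\eta$. This proves the first sentence.

Drop the index $j$ and let $e=\hat u-\psi(\hat v)$. Direct substitution gives
\begin{align*}
e(k+1)&=(1-\gamma-\eta\hat v^2)\,e-\Delta\psi(\hat v),\\
\Delta\hat v&=\frac{\gamma\eta^2\hat v}{(\gamma+\eta\hat v^2)^2}+\eta\big(1-2\hat v\psi(\hat v)\big)e-\eta\hat ve^2 .
\end{align*}
We have $|\psi|\le C\sqrt\eta$, $|\psi'|\le\eta/\gamma$, and $0\le v\psi(v)\le1$. Before $T_j$ we also have $|\hat v|\le C\eta^{-1/2}$ and
\[
|1-\gamma-\eta\hat v^2|\le q:=\max\{1-\gamma,\kappa'+\gamma-1\}<1.
\]
Thus $|e(k+1)|\le(q+C\eta^{3/2})|e(k)|+C\eta^{5/2}$ as long as $|e(k)|\le A+1$. By induction this last bound persists, and $|e(k)|\le C\big(\frac{1+q}2\big)^k+C\eta^{5/2}$ for $k\le T_j$. Both estimates follow.
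\end{proof}

We use two consequences of the lemma. First, for every fixed $\tau_1$,
\begin{equation}\label{eq:F1}
\hat v_j(k)=e^{\eta^2k/\gamma}v_j(0)+o(1),\qquad|\hat u_j(k)|\le C\eta\qquad(k_1\le k\le\tau_1/\eta^2).
\end{equation}
Second, the coefficient $\gamma/(\gamma+\eta\hat v_j^2)^2$ lies in $[\gamma/4,1/\gamma]$ before $T_j$. So for $k\le T_j$,
\begin{equation}\label{eq:F2}
|\hat v_j(k)|\le Ce^{C\eta^2k},\qquad\text{and}\qquad|\hat v_j(k)|\ge ce^{c\eta^2k}\ \text{ if }|v_j(0)|\ge\sqrt{s_0}/2 .
\end{equation}
With probability tending to one, $\av{v(0)^2}=s_0+o(1)$ and a fixed positive fraction of the nodes have $|v_j(0)|\ge\sqrt{s_0}/2$. We assume both from now on.

\subsection{Stepsizes Above the Threshold}

Take $\kappa'>\kappa$ and $T=\min_jT_j$. By~\eqref{eq:F2},
\[
c\eta^{-2}\log(1/\eta)\le T\le K:=C\eta^{-2}\log(1/\eta).
\]
In case (b) we have $1/\eta=O(\log J)$, so every fixed power of $1/\eta$ is $J^{o(1)}$. For each $k$, the variables $\hat u_j(k)\mathbf 1\{k\le T_j\}$ are independent, symmetric, and uniformly bounded. Hoeffding's inequality and a union bound show that, with probability tending to one,
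\begin{equation}\label{eq:force}
|\av{\hat u(k)}|\le J^{-1/2}\log J\qquad(k\le T).
\end{equation}

We prove by induction that $\max_j\|\delta_j(k)\|\le\eta$ for $k\le T$. Suppose that this holds through some time $k<T$. For $i\le k$, Lemma~\ref{lem:free} shows that all points on the segment from $\hat z(i)$ to $z(i)$ satisfy
\[
\eta v_j^2\le\kappa'+o(1),\qquad|u_j|\le C,\qquad|1-2u_jv_j|\le b_i,
\]
where $b_i\ge1$ can be taken to be $C$ for $i<k_1$ and $1+o(1)$ for $i\ge k_1$. The Jacobian of~\eqref{eq:scalar} at such a point is the symmetric matrix
\[
M=\begin{bmatrix}W-\eta\operatorname{diag}(v_j^2)&\eta\operatorname{diag}(1-2u_jv_j)\\ \eta\operatorname{diag}(1-2u_jv_j)&I-\eta\operatorname{diag}(u_j^2)\end{bmatrix}.
\]
Its smallest eigenvalue is at least $1-\gamma-\kappa'-o(1)>-1$.

To bound its largest eigenvalue, let $\tilde s=\av{\gamma v^2/(\gamma+2\eta v^2)}$, and note that $\eta\tilde s\le\gamma/2$. For $x\in\R^J$ with mean $\bar x$, minimizing over $x_j$ with $\bar x$ held fixed gives
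\[
\frac\gamma2(x_j-\bar x)^2+\eta v_j^2x_j^2\ge\frac{\gamma\eta v_j^2}{\gamma+2\eta v_j^2}\,\bar x^2.
\]
Since $x^\T Lx=\gamma\sum_j(x_j-\bar x)^2$, it follows that
\[
x^\T\big(L+\eta\operatorname{diag}(v_j^2)\big)x\ge\frac\gamma2\sum_j(x_j-\bar x)^2+\eta\tilde sJ\bar x^2\ge\eta\tilde s\|x\|^2 .
\]
The quadratic form of $M-I$ at $(x,y)$ is therefore at most $\eta(-\tilde s\|x\|^2+2b_i\|x\|\|y\|)$. Hence
\[
\|M\|_{\mathrm{op}}\le1+\eta b_i^2\lambda(\tilde s).
\]
By~\eqref{eq:F1}, $\tilde s=s(\eta^2i)+o(1)$ on every bounded range of $\eta^2i$. By~\eqref{eq:F2}, $\lambda(\tilde s)\le Ce^{-c\eta^2i}$ throughout. The first $k_1$ steps contribute a factor $1+o(1)$. In view of~\eqref{eq:cstar}, the product of these norm bounds over any interval of times in $[0,k]$ is at most
\[
\exp\big((c_\star+o(1))/\eta\big)\le J^{1/2-2\varepsilon}
\]
for some fixed $\varepsilon\in(0,\frac14)$, because $\liminf\eta\log J>2c_\star$.

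We have $\delta(i+1)=\bar M_i\delta(i)+\gamma\av{\hat u(i)}(\mathbf 1,0)$, where $\bar M_i$ is the average of $M$ over the segment. By~\eqref{eq:force}, the forcing term has norm at most $\log J$. Thus $\|\delta(i)\|\le KJ^{1/2-2\varepsilon}\log J$ for $i\le k+1$, and
\begin{equation}\label{eq:ubar}
|\bar u(i)|\le|\av{\hat u(i)}|+J^{-1/2}\|\delta(i)\|\le J^{-2\varepsilon+o(1)}\qquad(i\le k+1).
\end{equation}

It remains to return to individual nodes. On the same segments, the symmetric $2\times2$ Jacobian $\Psi'$ has eigenvalues above $-1$. The quadratic form of $\Psi'-I$ is at most $-\gamma x^2+C\eta|xy|\le C\eta^2y^2$. So $\|\Psi'\|_{\mathrm{op}}\le1+C\eta^2$, and~\eqref{eq:delta} and~\eqref{eq:ubar} give
\[
\|\delta_j(k+1)\|\le Ke^{C\eta^2K}J^{-2\varepsilon+o(1)}=J^{-2\varepsilon+o(1)}\le\eta .
\]
This closes the induction.

At time $T$, some node has $\eta v_j^2\ge\kappa'-o(1)\ge\kappa$. Up to that time $|v_j|\le C\eta^{-1/2}$, so~\eqref{eq:ubar} gives $|\bar uv_j|\le J^{-\varepsilon}$. This proves (b).

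\subsection{Stepsizes Below the Threshold}

By~\eqref{eq:cstar}, we can fix $\tau_1<\infty$, set $\ell=\lambda(s(\tau_1))$, and then fix $\varepsilon\in(0,\ell^2/8)$, in such a way that
\begin{equation}\label{eq:margin}
\int_0^{\tau_1}\lambda(s(\tau))\,d\tau-\varepsilon\tau_1>\limsup\tfrac12\eta\log J .
\end{equation}
Let $K=\lfloor\tau_1/\eta^2\rfloor$ and $\lambda_k=\lambda(s(\eta^2k))$. We follow the quantities
\[
y=\lambda_k\bar u+\bar v,\qquad x=\bar u-\lambda_k\bar v,\qquad r_j=\delta u_j-\bar u .
\]
The first two are the unstable and stable components of the averages, and
\begin{equation}\label{eq:invert}
\bar u=\frac{\lambda_ky+x}{1+\lambda_k^2},\qquad\bar v=\frac{y-\lambda_kx}{1+\lambda_k^2}.
\end{equation}
From~\eqref{eq:scalar} and~\eqref{eq:delta}, as long as both systems are bounded,
\begin{equation}\label{eq:means}
\Delta\bar u=\eta(\bar v-\av{uv^2}),\qquad\Delta\bar v=\eta(\bar u-\av{u^2v}),\qquad r_j(k+1)=(1-\gamma)r_j-\Delta\bar u+O(\eta\|\delta_j\|).
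\end{equation}

\emph{Step 1: the random input.} Let $R\ge1$ be large and put $y_0=y(0)$. By the central limit theorem, the event
\[
R^{-1}\le\sqrt J\,|y_0|\le R,\qquad|x(0)|\le R|y_0|
\]
has a limiting probability that tends to one as $R\to\infty$. We work on this event. The iteration is odd, so we may assume $y_0>0$. Constants may now depend on $R$.

Let $\xi_k=|\av{\hat u\hat v^2}|+|\av{\hat u^2\hat v}|$, evaluated at time $k$. The terms of each average are independent and symmetric. They are $O(1)$ for $k\le k_1$ and $O(\eta)$ for $k_1\le k\le K$. By Hoeffding's inequality and a union bound, outside an event of probability $O(\eta^{-1}e^{-c/\sqrt\eta})$,
\begin{equation}\label{eq:xi}
\xi_k\le\eta^{-1/4}J^{-1/2}\quad(k\le k_1),\qquad\xi_k\le\eta^{3/4}J^{-1/2}(1+\eta\ell/2)^{k-k_1}\quad(k_1\le k\le K).
\end{equation}

\emph{Step 2: the first $k_1$ iterations.} Let $Z$ be the largest of $|\bar u|$, $|\bar v|$, and all $|\delta u_j|$ and $|\delta v_j|$. Equations~\eqref{eq:delta} and~\eqref{eq:means} give $Z(k+1)\le(1+C\eta)Z(k)+\eta\xi_k$. Hence $Z\le Cy_0$ and $|\Delta\bar u|+|\Delta\bar v|\le C\eta^{3/4}y_0$ during these iterations. At time $k_1$ we therefore have
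\[
y=(1+o(1))y_0,\qquad|x|\le(R+o(1))y_0,\qquad|\delta v_j|+|r_j|\le C\eta^{3/4}y_0 .
\]

\emph{Step 3: amplification.} Let $\zeta>0$ be a small constant, and let $k_2$ be the first time after $k_1$ at which $y\ge\zeta$. Put $C_1=2(4R+3)/\ell$. We claim that for $k_1\le k\le\min\{k_2,K\}$,
\begin{equation}\label{eq:ind}
y\ge\frac{y_0}2\Big(1+\frac{\eta\ell}2\Big)^{k-k_1},\qquad|x|\le2Ry_0+\frac\ell4y,\qquad|\delta v_j|\le C_1y,\qquad|r_j|\le\sqrt\eta\,y .
\end{equation}
Step 2 gives this at $k_1$. Suppose that it holds at a time $k<\min\{k_2,K\}$. Then $|\bar u|,|\bar v|\le(4R+2)y$ and $\|\delta_j\|\le Cy$, and~\eqref{eq:xi} gives $\xi_k=o(1)y$. Substituting $u_j=\bar u+\hat u_j+r_j$ and using~\eqref{eq:F1}, we obtain
\[
|\av{uv^2}-s(\eta^2k)\bar u|+|\av{u^2v}|+\max_j|u_j^2v_j-\hat u_j^2\hat v_j|\le(C\zeta+o(1))\,y .
\]
Also $\lambda_{k+1}-\lambda_k=O(\eta^2)$. For $\zeta$ small and $J$ large, \eqref{eq:delta}, \eqref{eq:means}, and the identity $\lambda^2+s\lambda=1$ now yield
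\[
|\Delta y-\eta\lambda_ky|\le\eta\varepsilon y,\qquad|\Delta x+\eta x/\lambda_k|\le\eta\varepsilon y,\qquad|\Delta\delta v_j-\eta\bar u|\le\eta\varepsilon y .
\]
In particular $\Delta y\ge\eta\ell y/2$. The increase in $|x|$ is at most $\eta\varepsilon y\le\frac\ell4\Delta y$. The increase in $|\delta v_j|$ is at most $\eta(4R+3)y\le C_1\Delta y$. Finally, $|r_j(k+1)|\le\big((1-\gamma)\sqrt\eta+C\eta\big)y\le\sqrt\eta\,y$. This proves~\eqref{eq:ind}.

If $k_2>K$, then $y(K)<1$ and $y(k_1)\ge1/(2R\sqrt J)$. This would give
\[
\eta\log(2R\sqrt J)\ge\eta\sum_{k=k_1}^{K-1}\log\big(1+\eta(\lambda_k-\varepsilon)\big)=\int_0^{\tau_1}\lambda(s(\tau))\,d\tau-\varepsilon\tau_1-o(1),
\]
contradicting~\eqref{eq:margin}. So $k_2\le K$. At that time $\zeta\le y\le2\zeta$, and $|x|\le\ell y/2$ because $y_0\to0$. For $\zeta$ small, \eqref{eq:F1}, \eqref{eq:invert}, and~\eqref{eq:ind} give, at time $k_2$,
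\[
\frac{\ell\zeta}4\le\bar u\le4\zeta\le1,\quad\bar v\ge\frac\zeta4,\quad\av{v^2}\ge\bar u^2,\quad|v_j|\le A_1:=Ae^{\tau_1/\gamma}+2,\quad|u_j-\bar u|=o(1).
\]

\emph{Step 4: approach to a minimizer.} Consider the differential equations
\begin{equation}\label{eq:ode}
\dot p=\av g-p\av{g^2},\qquad\dot g_j=p(1-pg_j),
\end{equation}
started at $p=\bar u(k_2)$ and $g_j=v_j(k_2)$. Put $m=\av g$ and $S=\av{g^2}$. The nonnegative quantity $S-p^2$ is conserved. Since $\dot p\le\sqrt S(1-p\sqrt S)$, we get $p\le1$ for all time.

As long as $p>0$, we have $S\le A_1^2+1$, and $\dot m=p(1-pm)\ge0$ whenever $m\le1$. So $m\ge\zeta/4$ and $\dot p\ge\zeta/4-(A_1^2+1)p$. It follows that $p$ stays above a positive constant. Moreover,
\[
\frac{d}{dt}(g_j-m)=-p^2(g_j-m),\qquad\frac{d}{dt}(pm-1)=-(p^2+m^2)(pm-1)-pm\av{(g-m)^2}.
\]
Thus $|g_j|\le3A_1+1$, and $\max_j|g_j-m|$ and $|pm-1|$ tend to zero uniformly in $J$.

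For the iterates, define
\[
d=\max_j|u_j-\bar u|,\qquad e=\max_j|v_j-\bar v|,\qquad\varrho=|\bar u\bar v-1|.
\]
While the iterates are bounded, $d(k+1)\le(1-\gamma)d(k)+C\eta$, so $d$ remains $o(1)$. Hence $(\bar u,v)$ follows the Euler scheme for~\eqref{eq:ode} with step $\eta$ and an error $o(\eta)$ per step. The vector field is Lipschitz in the maximum norm on bounded sets, uniformly in $J$. By Gronwall's inequality, the iterates track~\eqref{eq:ode} to within $o(1)$ on every fixed time interval. After $O(1/\eta)$ further steps, $d+e+\varrho$ is therefore below any prescribed positive constant.

\emph{Step 5: convergence.} Let $A_2=3A_1+2$, and consider the region
\[
|v_j|\le A_2,\qquad1/(4A_2)\le\bar u\le2,\qquad d\le1.
\]
In this region $|u_jv_j-1|\le C(\varrho+e+d)$. Expanding~\eqref{eq:scalar} gives, for constants $0<c_0\le1\le C_0$,
\begin{align*}
\varrho(k+1)&\le(1-c_0\eta)\varrho+C_0\eta(e+d),\\
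e(k+1)&\le(1-c_0\eta)e+C_0\eta d,\\
d(k+1)&\le(1-\gamma)d+C_0\eta(\varrho+e+d).
\end{align*}
For small $\eta$, the quantity $N=\varrho+(4C_0/c_0)e+(c_0/(2C_0))d$ therefore satisfies $N(k+1)\le(1-c_0\eta/2)N(k)$. Each of $\bar u$ and the $v_j$ moves by at most $C\eta N$ per step. Its total remaining movement is thus at most a constant times the current value of $N$.

Step 4 supplies a point with $N$ as small as we wish, $|v_j|\le3A_1+1+o(1)$, and $1/(2A_2)\le\bar u\le1+o(1)$. From this point the iterates never leave the region. They converge geometrically to a point with $u_j=\bar u$ and $\bar uv_j=1$ for all $j$.

Throughout Steps 2--5, all entries are at most $A_2$ in absolute value. Thus $\cE_\rho$ holds with $\rho=2A_2$, which does not depend on $R$. Letting $J\to\infty$ and then $R\to\infty$ proves (a).\qed

\end{document}
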